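# How Deep Does Wraparound Reach? Query Lower Bounds for Extracting Wide Random Networks over Finite Rings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Zhang, Lu and Ren showed that modular wraparound in secure inference lets a client extract expansive networks. Even dead neurons can be recovered, provided that they wrap. We determine how deep this effect reaches in wide random ReLU networks with He variance, evaluated in fixed point over $\mathbb Z_M$. For layer $\ell$, the governing quantity is
$$\Lambda=\tfrac{2}{3\sqrt\pi}\,\ell\sqrt{\ln \ell}.$$
Our results are asymptotic in $\ell$. For input dimension $d_0$, they assume width $d\ge\ell^7d_0\ln M$, at least $2\log_2d$ fractional and $\log_2d$ integer bits, and $\ln M=o(\Lambda)$.

- First, recovering all weights of layer $\ell$ takes at least $e^{(1/4-o(1))\Lambda}$ queries. This holds for every adaptive attacker, even one that knows the other layers and sees all hidden activations. The bound is superpolynomial already at logarithmic depth.
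- Second, when $d_0\ge\ell$, the cost of making every neuron of the layer fire is exactly $e^{(1/4+o(1))\Lambda}$ queries. The cost of making a typical neuron wrap, with queries chosen independently of its layer, is exactly $e^{(1+o(1))\Lambda}$.
- Third, for $M$ polynomial in $d_0$, wraparound has a horizon at depth $\Theta(d_0\sqrt{\ln d_0})$. Beyond it, almost no neuron wraps on any input.

The two statements about wrapping also hold for GELU, Swish, Mish, Softplus and ELU. No computational assumption is used.

**Keywords:** Model Extraction, Privacy-Preserving Machine Learning, Modular Wraparound, Query Lower Bound

## 1 Introduction

A model extraction attack reconstructs the parameters of a neural network from its answers to chosen queries. Carlini, Jagielski and Mironov [6] treated this task as cryptanalysis. Later work made sign recovery polynomial [4], handled hard labels [5], and reached deeper networks [15]. Daniely and Granot [10] proved guarantees for up to two hidden layers.

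These attacks learn about a neuron by making it change state. Ito, Miura and Todo [14], the closest predecessors of this paper, found experimentally that some deep neurons need exponentially many queries to do so. Their study concerns hard-label attacks in real arithmetic. Among proved lower bounds, that of Chen et al. [7] concerns specially built networks under cryptographic assumptions. That of Das et al. [11] concerns statistical queries to random networks with sign activations.

**Wraparound.** Privacy-preserving machine learning (PPML) usually computes over a finite ring. Zhang et al. [20] observed that large inputs then cause overflows, and they built a polynomial-time attack on the resulting jumps in the output. Their attack covers expansive architectures and smooth activations. It also appears to avoid the obstacle of [14], since a neuron that never crosses zero may still overflow. They note that bounded activations, or weight norms below $1/\sqrt d$, prevent wrapping. They report no neuron that fails to wrap in their trained and random networks, which have four hidden layers.

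Two questions determine how far this approach can go.

**Question 1: Do ordinary neurons keep wrapping as the depth grows?** At He variance [13], a weight vector has norm about $\sqrt2$, and a real-valued layer preserves the size of its input. A full-range input might therefore be expected to cause overflows at every depth.

**Question 2: Can a better attack recover all parameters in polynomially many queries?** The ring oracle exposes jumps and rounding errors that a real-valued network does not have. A lower bound in real arithmetic would not settle this question.

### 1.1 Our Contributions

We answer both questions negatively for wide He-random networks, under assumptions (A1)–(A3) of Subsection 2.2. Table 1 compares our bound with earlier limits on extraction.

Table 1: Limits on extraction and learning.

| Work | Arithmetic | Networks | Attackers covered | Basis |
|---|---|---|---|---|
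| [7] | Real | Specially built | Polynomial time | Cryptographic assumption |
| [11] | Real | Random, sign activation | Statistical queries | Proof |
| [14] | Real | Trained | Hard-label boundary search | Experiments |
| [20] | Ring | Tiny weights or bounded activation | Wraparound search | Range bound |
| **This paper** | **Ring** | **Wide, He-random, ReLU** | **All adaptive attackers** | **Unconditional proof** |

**Signal Propagation over the Ring.** ReLU pulls the representations of two inputs together, while wraparound pushes them apart. For well-separated large inputs of equal norm, we show that these effects balance at squared angle $(3+o(1))\sqrt{\pi\ln\ell}/\ell$ (Theorem 1). In real arithmetic, the infinite-width value is $(9\pi^2+o(1))/\ell^2$ [12].

We build on mean-field analysis [16,17], the ReLU kernel of Cho and Saul [8], and layerwise concentration as in [9]. See [21] for recent finite-width results on angles in real ReLU networks. That discontinuous activations separate nearby inputs is known from quantized networks [2,18]. The new feature here is that overflows shrink the signal and so become rarer with depth. This feedback sets the exponent.

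**The Cost of Wraparound Search.** We find the exact exponent for making neurons wrap with queries independent of their layer (Theorems 2 and 3). The lower bound covers the random-line search of [20]. For polynomial $M$, we also locate, up to a constant factor, the depth at which most neurons stop wrapping altogether (Corollary 1).

**A Lower Bound for Every Attack.** For fixed $\alpha<1/4$, any $e^{\alpha\Lambda}$ adaptive queries leave many neurons silent, and their weights remain hidden (Theorem 4). When $d_0\ge\ell$, the constant $1/4$ is optimal for the existence of silent neurons. We do not prove that full extraction is possible at that cost.

All proofs are in Appendix A.

## 2 Preliminaries

### 2.1 Basic Definitions and Notations

We use the arithmetic of [20]. The modulus $M$ is a power of two, there are $S$ fractional bits, and the representation bound is $T=M/2^{S+1}$. **Inputs, biases and activations are measured in units of $T$.** The input domain is then
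$$X=\big(\tfrac2M\mathbb Z\cap[-1,1)\big)^{d_0},\qquad |X|=M^{d_0}.$$

**Definition 1.** *The wraparound map is $\operatorname{wr}(t)=t-2\lfloor(t+1)/2\rfloor\in[-1,1)$. The equivalent activation is $\sigma(t)=\max\{\operatorname{wr}(t),0\}$.*

We have $0\le\sigma(t)\le\min\{1,|t|\}$. The function $\sigma$ is 1-Lipschitz between consecutive odd integers, and it drops from 1 to 0 at each odd integer.

**Definition 2.** *A random ring network has at least $\ell$ hidden layers, and $d_1=\dots=d_\ell=d$. In layer $i\le\ell$, the weights are $\mathcal N(0,2/d_{i-1})$ and the biases are $\mathcal N(0,\beta^2)$, all independent. Here $\beta=b_0/T$ for a fixed constant $b_0>0$. Later layers are arbitrary but independent of these.*

*Parameters are rounded to $S$ fractional bits. Each product, or each inner product, is truncated by a deterministic rule with error at most one unit in the last place, and is then reduced modulo $M$.*

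Let $h^{(i)}(x)$ be the computed output of layer $i$, with $h^{(0)}(x)=x$. Put
$$a_i(x)=\Big(\sqrt{2/d_{i-1}}\;h^{(i-1)}(x),\ \beta\Big),\qquad s_i(x)=\|a_i(x)\|.$$
Neuron $j$ of layer $i$ is described by a standard Gaussian vector $G^{(i)}_j$, and
$$h^{(i)}_j(x)=\sigma\big(z^{(i)}_j(x)+\delta^{(i)}_j(x)\big),\qquad z^{(i)}_j(x)=\langle G^{(i)}_j,a_i(x)\rangle .$$
The rounding error $\delta^{(i)}_j(x)$ is a function of $G^{(i)}_j$ and $a_i(x)$. We call $z+\delta$ the *computed pre-activation*.

**Definition 3.** *A neuron* wraps *on $x$ if its computed pre-activation lies outside $[-1,1)$. It is* silent *on $x$ if this value lies in $(-1,0)$. It* fires *on $x$ if its output is positive.*

**Definition 4.** *The* chord *between nonzero vectors of a Hilbert space is $\operatorname{ch}(v,w)=\big\|v/\|v\|-w/\|w\|\big\|$. We write $r_i(x,x')=\operatorname{ch}(a_i(x),a_i(x'))$. A* shell *is a class of inputs with the same value of $\lfloor\ell^2\ln s_1(x)\rfloor$.*

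Three quantities recur:
$$s_*^2=\frac1{2\ln\ell},\qquad r_*^2=\frac{3\sqrt{\pi\ln\ell}}{\ell},\qquad \Lambda=\frac1{(r_*s_*)^2}=\frac{2}{3\sqrt\pi}\,\ell\sqrt{\ln\ell}.$$

### 2.2 Adversarial Goals and Assumptions

As in [20], the attacker knows the architecture, chooses queries in $X$ adaptively, and wants the parameters up to permutations of neurons. Its running time is unrestricted.

**Assumptions.** Limits are taken as $\ell\to\infty$, and $d_0,d,S,M$ may depend on $\ell$. Unless stated otherwise, every result assumes the following.

- **(A1) Expansion.** $d\ge\ell^7d_0\ln M$.
- **(A2) Precision.** $2^S\ge d^2$ and $T\ge d$.
- **(A3) Word length.** $\ln M=o(\Lambda)$.

These assumptions give $\beta=O(\ell^{-7})$, $\beta^2\le s_i^2\le3$ and $\ln d=o(\Lambda)$. There are $O(\ell^2\ln M)\le\ell^4$ shells. With probability $1-o(1)$, no Gaussian parameter overflows when it is encoded. We therefore analyze the network with that initial reduction omitted.

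Rounding the weights changes a pre-activation by at most $2^{-S}\|h^{(i-1)}\|_1\le2^{-S}d\,s_i$. Truncation and bias rounding add at most $(d+1)2^{-S}\beta/b_0$. Hence
$$|\delta^{(i)}_j(x)|\le\eta\,s_i(x),\qquad \eta=O(1/d).\tag{1}$$

### 2.3 Proof Strategy

We first describe the set $a_\ell(X)$ of all vectors that an attacker can feed into layer $\ell$. The description is uniform over $X$, so it also covers inputs crafted with knowledge of the earlier layers. Each neuron of layer $\ell$ is a Gaussian process on this set. Its extremes over the queried points decide whether it fires or wraps.

## 3 Signal Propagation over the Ring

**Theorem 1.** *With probability $1-o(1)$ over the first $\ell-1$ layers, the following hold uniformly over $x,x'\in X$.*

1. *$s_\ell(x)\le(1+o(1))s_*$ and $r_\ell(x,x')=O(\ell^{-1/4})$.*
2. *If $x,x'$ lie in one shell, then $r_\ell(x,x')\le(1+o(1))r_*$.*
3. *If, in addition, $x,x'\in[1/2,1)^{d_0}$ and $r_1(x,x')\ge r_*$, then $r_\ell(x,x')=(1+o(1))r_*$ and $\|a_\ell(x)-a_\ell(x')\|^2=(1+o(1))/\Lambda$.*

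Here is the idea. Each overflow reduces the magnitude of a pre-activation. After $\ell$ layers, the standard deviation for a large input has fallen to about $s_*$. The density $p$ of a pre-activation at the overflow threshold is then about $1/(4\ell)$.

Now take two such inputs at a small chord $r$. ReLU reduces $r^2$ by about $2r^3/(3\pi)$. The few neurons that wrap on only one of the two inputs increase $r^2$ by about $4\sqrt{2/\pi}\,rp/s_*$. These two amounts are equal at $r=r_*$.

## 4 Wraparound Search

### 4.1 Lower Bound

**Theorem 2.** *Fix $0<\alpha<1$. Let $Y\subseteq X$ have at most $e^{\alpha\Lambda}$ elements, and let it depend only on the first $\ell-1$ layers and on independent coins. With probability $1-o(1)$, only $o(d)$ neurons of layer $\ell$ wrap on some point of $Y$.*

Algorithm 5 of [20] walks along a random line and bisects when it detects a jump. Within the input cube, a line rounds to $O(d_0M)=e^{o(\Lambda)}$ grid points. Theorem 2 therefore applies to all points of $e^{\alpha\Lambda}$ random lines at once, however the bisection is done.

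### 4.2 A Matching Query Set

**Theorem 3.** *Fix $\alpha>0$, and assume $\alpha\Lambda\le\frac13d_0\ln\ell$. There is a set $Y\subseteq X$ of size $\lfloor e^{\alpha\Lambda}\rfloor$, independent of the weights and biases, with the following property. With probability $1-o(1)$, for every neuron of layer $\ell$, the computed pre-activations on $Y$ are within Hausdorff distance $o(1)$ of an interval of length $2\sqrt\alpha$. In particular:*

1. *If $\alpha>1/4$, every neuron of the layer fires on some point of $Y$.*
2. *If $\alpha>1$, every neuron of the layer wraps on some point of $Y$.*

The extra assumption holds for every fixed $\alpha$ when $d_0\ge\ell$. Taking $Y=X$ in Theorem 2 and $\alpha=2$ in Theorem 3 gives the horizon.

**Corollary 1.** *Suppose also that $M\le d_0^{K}$ for a fixed $K$. There are constants $c,C>0$ such that, with probability $1-o(1)$:*

- *if $\ell\le c\,d_0\sqrt{\ln d_0}$, every neuron of layer $\ell$ wraps on some input;*
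- *if $\ell\ge C\,d_0\sqrt{\ln d_0}$, all but $o(d)$ neurons of layer $\ell$ wrap on no input.*

The neurons in the second case have weight norm $\sqrt2+o(1)$, far above the threshold $1/\sqrt d$ noted in [20].

## 5 Parameter Recovery

An attacker need not rely on wraparound points. To cover other methods, we give it every parameter outside layer $\ell$. With each answer, we also reveal the output of every neuron and whether that neuron wrapped. The attacker finally lists $d$ nonzero candidate weight vectors for layer $\ell$.

**Theorem 4.** *Fix $0<\alpha<1/4$ and $\varepsilon>0$. Consider any such attacker that makes at most $e^{\alpha\Lambda}$ adaptive queries. With probability $1-o(1)$, at least $d\,\ell^{-\alpha-\varepsilon}$ neurons of layer $\ell$ have both of the following properties.*

1. *The neuron is silent on every query.*
2. *Its weight vector has absolute cosine $O(\sqrt{\ln d/d})$ with every candidate.*

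Random guesses achieve a cosine of this order. The hardest neurons are those centred at $-1/2$: they must move by $1/2$ either to cross zero or to overflow. Squaring this distance gives the constant $1/4$. By Theorem 3, the first property fails for every $\alpha>1/4$ when $d_0\ge\ell$.

Applying Theorem 4 to layer $\ell=\lceil\ln d\rceil$ gives the following.

**Corollary 2.** *Let $M=d^{O(1)}$ and $S$ satisfy (A2), and let $d_0\le d/\ln^9d$. Recovering all weight vectors of a random ring network with at least $\lceil\ln d\rceil$ He-random layers of width $d$, even to cosine $1/2$ and with constant probability, requires $d^{\,\Omega(\sqrt{\ln\ln d})}$ queries.*

A silent neuron has little effect on typical inputs, so these bounds do not exclude an accurate substitute model. They can, however, exclude a functionally equivalent one.

**Corollary 3.** *Let $d_0\ge\ell$, and let layer $\ell$ be followed directly by an output layer with the same parameter distribution. Fix $\alpha<1/4$. An attacker that sees only the raw outputs of $e^{\alpha\Lambda}$ queries returns, with probability $1-o(1)$, a function that errs by at least $1/d$ on some input. In ordinary units this error is $T/d\ge1$.*

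**Remark.** Theorem 4 also holds for probabilistic truncation whose error is at most one unit in the last place. Fix the coins of each query in advance, and replace $X$ by the set of pairs (input, query number). This multiplies the union bound of Lemma 4 by at most $e^{2\Lambda}$, which its failure probability absorbs. Truncation protocols with occasional large errors are not covered.

## 6 Other Activations and Variances

At the scale of $T$, most of the activations studied in [20] are close to ReLU.

**Theorem 5.** *Replace ReLU by a deterministic implementation that differs from it by at most a fixed constant in ordinary units. Examples are GELU, Swish, Mish, Softplus and ELU. Then Theorem 2, Theorem 3 and Corollary 1 remain true.*

We do not claim Theorem 4 for these activations, because small inputs keep their neurons in a nonconstant region.

He variance is the critical case. On either side of it, the reach of wraparound is very different.

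**Theorem 6.** *Assume only (A1) and (A2), and multiply all weight variances by a fixed $\gamma$. The following hold with probability $1-o(1)$.*

1. *If $0<\gamma<1$ and $\gamma^\ell d_0\ln M=o(1)$, no neuron of layer $\ell$ wraps on any input.*
2. *If $1<\gamma\le3/2$ and $d_0\ge C_\gamma\ln d$, a fixed set of $d^{O_\gamma(1)}$ queries makes every neuron of layer $\ell$ wrap.*

## 7 Conclusion and Remarks

Wraparound slows the collapse of representations in a wide He-random ReLU network, but it does not stop it. Under (A1)–(A3), full parameter recovery needs $\exp(\Omega(\ell\sqrt{\ln\ell}))$ queries. No refinement of signature or sign recovery can therefore be polynomial in both width and depth on this family.

Our results are asymptotic and do not conflict with the four-layer experiments of [20]. We have not optimized the exponent 7 in (A1), and we prove nothing about trained or contractive networks. Whether $\exp(O(\ell\sqrt{\ln\ell}))$ black-box queries suffice for full extraction before the horizon remains open.

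## A Proofs of Theorems

The letters $c,C$ denote positive constants, and $Z$ is a standard normal variable. Random variables carry the $L^2$ norm. Chords satisfy the triangle inequality, and $\operatorname{ch}(v,w)\le2\|v-w\|/\|v\|$. We use four standard facts.

- **Comparison** [19, Theorem 7.2.11]. If finite centred Gaussian processes satisfy $\mathbb E(A_x-A_y)^2\le\mathbb E(B_x-B_y)^2$ for all $x,y$, then $\mathbb E\max A\le\mathbb E\max B$.
- **Concentration** [3, Theorem 5.8]. If all variances of $A$ are at most $v$, then $\Pr[|\max A-\mathbb E\max A|\ge t]\le2e^{-t^2/(2v)}$.
- **Maxima.** The expected maximum of $n$ independent standard normals is at most $\sqrt{2\ln n}$ and is asymptotic to it.
- **Bernstein** [19, Section 2.8]. For $t\le1$, an average of $d$ independent variables of subexponential norm at most $K$ deviates from its mean by more than $tK$ with probability at most $2e^{-cdt^2}$.

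### A.1 One Layer at Infinite Width

Let $p(s)=e^{-1/(2s^2)}/(s\sqrt{2\pi})$ be the density of $\mathcal N(0,s^2)$ at 1. Define
$$F(q)=2\,\mathbb E\,\sigma(\sqrt qZ)^2=\mathbb E\operatorname{wr}(\sqrt qZ)^2.$$
We write $F^i$ for its $i$-th iterate.

**Lemma 1.** *The function $F$ is concave, with $F(0)=0$ and $0<F'<1$ on $(0,\infty)$. As $q\to0$,*
$$F(q)=q-(8+o(1))\,q^2p(\sqrt q).\tag{2}$$
*For fixed $q>0$, the numbers $t_i=\sqrt{F^i(q)}$ satisfy $p(t_i)\sim1/(4i)$ and $t_i^2\sim1/(2\ln i)$.*

*Proof.* We have the Fourier series $\operatorname{wr}(t)^2=\frac13+\frac4{\pi^2}\sum_{k\ge1}(-1)^kk^{-2}\cos\pi kt$. Take expectations, differentiate, and put $y=e^{-\pi^2q/2}$. Gauss's identity [1, Corollary 2.10] gives
$$F'(q)=1-\sum_{k\in\mathbb Z}(-1)^ky^{k^2}=1-\prod_{n\ge1}\frac{1-y^n}{1+y^n}.$$
This lies in $(0,1)$ and decreases with $q$.

Next, $t^2-\operatorname{wr}(t)^2=4\sum_{n=1,3,5,\dots}(|t|-n)_+$. As $s\to0$, we have $\mathbb E(|sZ|-1)_+\sim2s^4p(s)$, and the other terms are of smaller order. This proves (2).

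Finally, $t_i\downarrow0$. By (2), one step increases $1/(2t_i^2)$ by $(4+o(1))p(t_i)$ and changes $\ln t_i$ by $o(p(t_i))$. So it increases $1/p(t_i)$ by $4+o(1)$. Summing gives $p(t_i)\sim1/(4i)$, and taking logarithms gives the last claim. □

By concavity, $cs^2\le F(s^2)\le s^2$ for $s\le2$.

**Lemma 2.** *Let $0<s\le2$ and $\tau\le1/8$. If a random variable $\delta$ satisfies $|\delta|\le\tau s(1+|Z|)$, then $\|\sigma(sZ+\delta)-\sigma(sZ)\|\le Cs\sqrt\tau$.*

*Proof.* The difference is at most $|\delta|$, unless an odd integer $n$ lies between the two arguments. In that case it is at most 1, and $|sZ-n|\le4\tau|n|\le|n|/2$. The probability of this case is at most
$$\sum_{n\text{ odd}}8\tau|n|\,s^{-1}e^{-n^2/(8s^2)}\le C\tau s^2,$$
where we used $e^{-y^2/8}\le C|y|^{-3}$. □

**Lemma 3.** *Let $z,z'$ be centred and jointly Gaussian, with standard deviations $s,s'\in(0,2]$. Put $r=\operatorname{ch}(z,z')$ and $r_+=\operatorname{ch}(\sigma(z),\sigma(z'))$.*

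*(a) $r_+\le r-cr^2+C\sqrt{p(s)}+C\sqrt{p(s')}$.*

*(b) If $s=s'$, then $r_+$ is a nondecreasing function of $r\in[0,\sqrt2]$.*

*(c) Uniformly for $s=s'\in[1/\ln\ell,\,2s_*]$ and $r\le\ell^{-1/5}$,*
$$r_+^2=r^2-(1+o(1))\frac{2r^3}{3\pi}+(1+o(1))\,4\sqrt{\frac2\pi}\;\frac{r\,p(s)}s+O(\ell^{-10}).\tag{3}$$
*With $\ge$ in place of $=$, this holds uniformly for $s=s'\in[1/\ln\ell,\,2]$.*

*Proof.* (a) Write $r=2\sin(\vartheta/2)$, and let $r_0$ be the chord between the positive parts $z_+$ and $z'_+$. Their normalized inner product is $(\sin\vartheta+(\pi-\vartheta)\cos\vartheta)/\pi$ by [8]. Therefore
$$r_0^2=r^2-\frac2\pi\int_0^\vartheta t\sin t\,dt.$$
It follows that $r_0\le r-cr^2$, and that $r_0^2=r^2-(1+o(1))2r^3/(3\pi)$ as $r\to0$. Also,
$$\|\sigma(z)-z_+\|^2\le\mathbb E[z^2;|z|\ge1]\le Cs^2p(s).$$
The triangle inequality gives (a).

(b) The Hermite expansion writes $\mathbb E\,\sigma(z)\sigma(z')$ as a power series in the correlation $1-r^2/2$, with nonnegative coefficients. Such a series is nondecreasing on $[0,1]$.

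(c) Put $D=(\sigma(z)-\sigma(z'))^2-(z_+-z'_+)^2$. Then
$$r_+^2=\frac{s^2}{F(s^2)}\Big(r_0^2+\frac{2\,\mathbb ED}{s^2}\Big).\tag{4}$$
The variables $m=(z+z')/2$ and $v=(z-z')/2$ are independent, with variances $s^2(1-r^2/4)$ and $s^2r^2/4$. Since $|D|\le1+4v^2$, the event $|v|>sr\ln\ell$ contributes $O(\ell^{-11})$ to $\mathbb ED$. On its complement $|v|=o(1)$, and there are two cases.

*No odd integer is within $|v|$ of $m$.* Then $|D|\le4v^2$, and $D=0$ unless $|m|>1$. As $\Pr[|m|>1]\le2s^2p(s)$, this case contributes $O(s^4r^2p(s))=o(sr\,p(s))$.

*An odd integer $n$ is within $|v|$ of $m$.* Then almost surely $D=1+O(|v|)$. Since $(sr\ln\ell+r^2)/s^2\to0$, the density of $m$ within $sr\ln\ell$ of $\pm1$ is $(1+o(1))p(s)$. So $n=1$ and $n=-1$ together contribute
$$(1+o(1))\,4p(s)\,\mathbb E|v|=(1+o(1))\,2\sqrt{2/\pi}\;sr\,p(s).$$
The other values of $n$ contribute a nonnegative amount, which is $o(sr\,p(s))$ if $s\le2s_*$.

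The first factor in (4) is at least 1, which gives the lower bound. If $s\le2s_*$, that factor is $1+O(s^2p(s))$ by (2), and it changes (4) by $o(rp(s)/s)+O(\ell^{-10})$. This gives (3). □

### A.2 Finite Width and Rounding

**Lemma 4.** *With probability $1-o(1)$, the following holds for all $i<\ell$ and $x,x'\in X$. Put $z=\langle G,a_i(x)\rangle$ and $z'=\langle G,a_i(x')\rangle$ for a fresh standard Gaussian vector $G$. Then*
$$\big|\langle a_{i+1}(x),a_{i+1}(x')\rangle-\beta^2-2\,\mathbb E_G\,\sigma(z)\sigma(z')\big|\le\ell^{-3}s_i(x)s_i(x').$$

*Proof.* Condition on the first $i-1$ layers, and write $s,s'$ for the two norms. The inner product minus $\beta^2$ is the average of the $d$ independent variables $2h^{(i)}_j(x)h^{(i)}_j(x')$. By (1) and $\sigma(t)\le|t|$, each has subexponential norm $O(ss')$.

By (1), Lemma 2 and Cauchy–Schwarz, each mean is within $O(\sqrt\eta\,ss')=o(\ell^{-3}ss')$ of $2\,\mathbb E\,\sigma(z)\sigma(z')$. By Bernstein's inequality and (A1), the failure probability is at most $2e^{-cd/\ell^6}\le2e^{-c\ell d_0\ln M}$. Take a union bound over the at most $\ell M^{2d_0}$ triples $(i,x,x')$. □

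Call this event $\mathcal E$. It depends only on the first $\ell-1$ layers, and we assume it from now on.

Put $\tilde a=(\sqrt2\,\sigma(z),\beta)$ and $\tilde a'=(\sqrt2\,\sigma(z'),\beta)$, as elements of $L^2\oplus\mathbb R$. Their norms are at least $cs_i(x)$ and $cs_i(x')$. Lemma 4 therefore gives
$$s_{i+1}^2=(1+O(\ell^{-3}))\big(F(s_i^2)+\beta^2\big),\qquad r_{i+1}=\operatorname{ch}(\tilde a,\tilde a')+O(\ell^{-3/2}).\tag{5}$$

**Lemma 5.** *The following hold uniformly.*

*(a) If $x,x'$ lie in one shell, then $s_i(x)/s_i(x')=1+O(\ell^{-2})$ for all $i\le\ell$.*

*(b) For every $x$ and $\ell/2\le i\le\ell$,*
$$\beta\sqrt{\ell/5}\le s_i\le(1+o(1))s_*,\qquad \frac{p(s_i)}{s_i}\le\frac{1+o(1)}{4is_*}.$$

*(c) If $s_1(x)^2\ge1/2$, then for all $i\le\ell$,*
$$s_i\ge(1-o(1))s_*,\qquad \frac{p(s_i)}{s_i}\ge\frac{1-o(1)}{4\ell s_*}.$$

*Proof.* The map $F_\beta=F+\beta^2$ is positive, increasing and concave. Hence $t\mapsto\ln F_\beta(e^t)$ is 1-Lipschitz. By (5),
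$$s_i^2=(1+O(\ell^{-2}))\,F_\beta^{i-1}(s_1^2),$$
and (a) follows.

Since $0<F'<1$, we have $F^k\le F_\beta^k\le F^k+k\beta^2$. Thus $s_i^2\le(1+O(\ell^{-2}))F^{i-1}(3)$ for every input. In case (c), we also have $s_i^2\ge(1-O(\ell^{-2}))F^{\ell}(1/2)$.

A relative change of $O(\ell^{-2})$ in a variance of order $1/\ln\ell$ changes $p$ by a factor $1+o(1)$. Moreover, $p(s)/s$ increases on $(0,1/2]$ and is bounded below on $[1/2,2]$. Lemma 1 now gives (c) and the upper bounds in (b).

For $q\le\ell\beta^2$, equation (2) gives $F_\beta(q)\ge q+\beta^2/2$. Since $s_1^2\ge\beta^2$, induction and monotonicity give $F_\beta^{i-1}(s_1^2)\ge i\beta^2/2$ for $i\le\ell$. This proves the lower bound in (b). □

### A.3 Proof of Theorem 1

**Part 1.** The norm bound is Lemma 5(b). Let $i\ge\ell/2$. By the same lemma, $p(s_i)=O(1/\ell)$, and the coordinate $\beta$ changes the direction of $\tilde a$ by $O(\ell^{-1/2})$. Equation (5) and Lemma 3(a) give
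$$r_{i+1}\le r_i-cr_i^2+C\ell^{-1/2}.$$
Whenever $r_i^2\ge(2C/c)\ell^{-1/2}$, the chord decreases by at least $C\ell^{-1/2}$. It never increases by more than that amount. Hence $r_i=O(\ell^{-1/4})$ for all $3\ell/4\le i\le\ell$.

**Part 2.** Let $x,x'$ lie in one shell, and put $s=s_i(x)$. Rescale $z'$ to have standard deviation $s$. By Lemmas 5(a) and 2, this moves $\tilde a'$ by $O(s/\ell)$. The two vectors now have equal norms, so for every $i<\ell$,
$$r_{i+1}=\big(1+\beta^2/F(s^2)\big)^{-1/2}\,r_++O(1/\ell).\tag{6}$$
Here $r_+$ is computed from the chord $r_i$ and the common standard deviation $s$. We also record that
$$\frac1\ell=o(r_*^2),\qquad 4\sqrt{\frac2\pi}\cdot\frac1{4\ell s_*}=\frac{2r_*^2}{3\pi}.\tag{7}$$

Let $\ell-\ell^{3/4}\le i<\ell$, so that $r_i\le\ell^{-1/5}$ by Part 1. If $s<1/\ln\ell$, Lemma 3(a) gives $r_+\le r_i-cr_i^2+O(\ell^{-5})$. Otherwise, (3), (7) and Lemma 5(b) give
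$$r_+\le r_i+\frac{(1+o(1))r_*^2-(1-o(1))r_i^2}{3\pi}+O(\ell^{-5}).$$

Fix $\varepsilon>0$. In both cases $r_{i+1}\le r_i+O(r_*^2)$. If $r_i\ge(1+\varepsilon)r_*$, then also $r_{i+1}\le r_i-c_\varepsilon r_i^2$, so $1/r_i$ grows by at least $c_\varepsilon$.

The chord therefore falls below $(1+\varepsilon)r_*$ within $O_\varepsilon(1/r_*)=o(\ell^{3/4})$ steps. After that it never exceeds $(1+\varepsilon)r_*+O(r_*^2)$. Since $\varepsilon$ is arbitrary, Part 2 follows.

**Part 3.** Fix $0<\varepsilon<1$ and put $\bar r=(1-\varepsilon)r_*$. We show by induction that $r_i\ge\bar r$. This holds for $i=1$.

All the vectors $a_i$ have nonnegative coordinates, so $r_i\le\sqrt2$. By Lemma 3(b), $r_+$ is at least its value at the chord $\bar r$. The lower bound in Lemma 3(c), together with Lemma 5(c) and (7), gives
$$r_+^2\ge\bar r^2+\frac{2\bar r}{3\pi}\Big((1-o(1))r_*^2-(1+o(1))\bar r^2\Big)-O(\ell^{-10}).$$
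Thus $r_+\ge\bar r+c_\varepsilon r_*^2$. The loss in (6) is $O(\beta^2\ln\ell+1/\ell)=o(r_*^2)$, so $r_{i+1}\ge\bar r$.

With Part 2, this gives $r_\ell\sim r_*$. By Lemma 5, the norms $s,s'$ at layer $\ell$ are asymptotic to $s_*$ and differ by $O(s_*\ell^{-2})$. Hence
$$\|a_\ell(x)-a_\ell(x')\|^2=(s-s')^2+ss'r_\ell^2\sim1/\Lambda.\qquad\square$$

### A.4 Proofs of Theorems 2 and 4

Write $u(x)=a_\ell(x)/s_\ell(x)$, and let $u_0=u(x_0)$ for a fixed input $x_0$. Decompose each neuron of layer $\ell$ as
$$G_j=\xi_ju_0+G_j^\perp,\qquad G_j^\perp\perp u_0.$$
Given the earlier layers, all the $\xi_j$ and $G_j^\perp$ are independent, and each $\xi_j$ is standard normal. By Theorem 1, $\langle u_0,u(x)\rangle=1-O(\ell^{-1/2})$. By (1), the computed pre-activation is therefore
$$s_\ell(x)\Big((1-O(\ell^{-1/2}))\,\xi_j+\langle G_j^\perp,u(x)\rangle+O(\eta)\Big).\tag{8}$$

**Lemma 6.** *Fix $\alpha,\varepsilon>0$, and fix first $\ell-1$ layers that satisfy $\mathcal E$. For all large $\ell$ and every $Y\subseteq X$ with $|Y|\le e^{\alpha\Lambda}$,*
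$$\Pr\Big[\max_{x\in Y}|\langle G_j^\perp,u(x)\rangle|>\frac{\sqrt\alpha+\varepsilon}{s_*}\Big]\le e^{-\sqrt\ell}.$$

*Proof.* By Theorem 1, the vectors $u(x)$ have diameter at most $\Delta=O(\ell^{-1/4})$. Within a shell, their diameter is at most $\rho=(1+o(1))r_*$.

Take independent standard normals $N_x$, one per input, and $N'_{\mathrm{sh}(x)}$, one per shell. The process $(\rho N_x+\Delta N'_{\mathrm{sh}(x)})/\sqrt2$ has increments at least as large as those of $\langle G_j^\perp,u(x)\rangle$. By comparison,
$$\mathbb E\max_{x\in Y}\langle G_j^\perp,u(x)\rangle\le\rho\sqrt{\alpha\Lambda}+\Delta\sqrt{4\ln\ell}=\frac{\sqrt\alpha+o(1)}{s_*}.$$
Each variance is at most $\|u(x)-u_0\|^2\le\Delta^2$. Concentration, applied to the process and to its negative, bounds the probability by $4\exp(-c\varepsilon^2\sqrt\ell\ln\ell)$. □

*Proof of Theorem 2.* Choose $\varepsilon>0$ with $\sqrt\alpha+2\varepsilon<1$, and condition on $Y$ and the earlier layers. With probability $1-o(1)$, a given neuron satisfies both $|\xi_j|\le\varepsilon/s_*$ and the bound of Lemma 6. Then (8) has absolute value at most $\sqrt\alpha+2\varepsilon+o(1)<1$ throughout $Y$. Markov's inequality completes the proof. □

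*Proof of Theorem 4.* Choose $\varepsilon'>0$ so that $t=\sqrt\alpha+2\varepsilon'$ satisfies $t<1/2$ and $t^2<\alpha+\varepsilon$. Let
$$\mathcal D=\{j:\ -t/s_*-1\le\xi_j\le-t/s_*\}.$$
Each $j$ belongs to $\mathcal D$ independently, with probability $\ell^{-t^2-o(1)}$. Since $d\ge\ell^7$, Chebyshev's inequality gives $|\mathcal D|\ge2d\,\ell^{-\alpha-\varepsilon}$ with probability $1-o(1)$.

Condition on the attacker's coins, on all other layers, and on all the $\xi_k$. Fix $j\in\mathcal D$, and condition also on $G_k^\perp$ for $k\ne j$.

Run the attacker against a *modified network*, in which neuron $j$ always outputs 0 and reports no wrap. This run does not involve $G_j^\perp$. Its query set $Y$ and its candidates are therefore fixed by our conditioning.

By Lemma 6, with probability $1-o(1)$ the bracket in (8) lies in
$$\Big[\frac{-2t+\varepsilon'-o(1)}{s_*},\ \frac{-\varepsilon'+o(1)}{s_*}\Big]\qquad\text{for all }x\in Y.$$
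We have $0<s_\ell(x)\le(1+o(1))s_*$ and $2t<1$, so the true neuron is silent throughout $Y$. By induction on the queries, the real run then coincides with the modified run. This is the first property.

Normalize the candidates of the modified run and pad them with a zero bias coordinate. Call them $v_1,\dots,v_d$. Except with probability $2/d$,
$$|\langle v_k,G_j\rangle|\le|\xi_j|+2\sqrt{\ln d}\le3\sqrt{\ln d}\qquad\text{for all }k.$$

Thus each $j\in\mathcal D$ has both outcomes with conditional probability $1-o(1)$. By Markov's inequality, at least half of $\mathcal D$ has them, with probability $1-o(1)$. Finally, except with probability $de^{-cd}$, the weight part of every $G_j$ has norm at least $\sqrt d/2$. This gives the second property. □

### A.5 Proofs of Theorem 3 and Corollary 3

**Lemma 7.** *Let $\ell^{-2/5}\le R\le1/40$. Some shell contains $\Omega((20R)^{-d_0}\ell^{-2})$ points of $X\cap[1/2,1)^{d_0}$ whose pairwise chords satisfy $r_1\ge R/2$.*

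*Proof.* The $(M/4)^{d_0}$ grid points of this cube fall into $O(\ell^2)$ shells. Take the most populated shell. By comparing volumes, a ball of radius $R\sqrt{d_0}$ contains at most $(5RM)^{d_0}$ grid points. Greedy selection therefore gives the stated number of points, at mutual distance at least $R\sqrt{d_0}$. For two of them,
$$2R^2\le\|a_1(x)-a_1(x')\|^2\le O(\ell^{-4})+4r_1^2,$$
so $r_1\ge R/2$. □

*Proof of Theorem 3.* The hypothesis forces $d_0\to\infty$. Lemma 7 with $R=\ell^{-2/5}$ then provides at least $\ell^{d_0/3}\ge e^{\alpha\Lambda}$ points $x_1,x_2,\dots$. Since $R/2\ge r_*$, Part 3 of Theorem 1 applies to every pair of them.

For fixed $0<t\le\sqrt\alpha$, let $Y_t$ consist of the first $\lfloor e^{t^2\Lambda}\rfloor$ points. Put $Y=Y_{\sqrt\alpha}$. For a neuron $j$ of layer $\ell$, define $A_x=z_j(x)-z_j(x_1)$.

All increments of $A$ between distinct points have variance $(1+o(1))/\Lambda$. Comparison with independent normals, in both directions, gives
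$$\mathbb E\max_{Y_t}A=(1+o(1))\sqrt{\frac1{2\Lambda}}\,\sqrt{2t^2\Lambda}=t+o(1).$$
The variances of $A$ are at most $(1+o(1))/\Lambda$. For fixed $\varepsilon>0$, concentration and symmetry therefore give
$$\big|\max_{Y_t}A-t\big|\le\varepsilon,\qquad \big|\min_{Y_t}A+t\big|\le\varepsilon,$$
except with probability $4e^{-\varepsilon^2\Lambda/3}$.

Take a union bound over the $d=e^{o(\Lambda)}$ neurons, and over a finite $\varepsilon$-net of values $t$ that includes $\sqrt\alpha$. For every neuron, the values of $A$ on $Y$ are then within Hausdorff distance $2\varepsilon$ of $[-\sqrt\alpha,\sqrt\alpha]$. Rounding adds $O(\eta)$, and $\varepsilon$ is arbitrary. This proves the main claim.

If $\alpha>1/4$, put $\lambda=\min\{\sqrt\alpha-1/2,\,1/4\}$. A closed interval of length $2\sqrt\alpha\ge1+2\lambda$ meets $[\lambda,1-\lambda]+2\mathbb Z$. So every neuron has output at least $\lambda-o(1)$ somewhere on $Y$. If $\alpha>1$, the computed pre-activations have diameter greater than 2, so one of them lies outside $[-1,1)$. □

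*Proof of Corollary 3.* Let $j=\min\mathcal D$, and let $w$ be the weight from neuron $j$ to the first output. By the proof of Theorem 4, with probability $1-o(1)$ the attacker returns the same function $\hat f$ as in the modified run. That run does not involve $w$.

By the proof of Theorem 3 with $\alpha=1$, with probability $1-o(1)$ some input $x$ has $h_j^{(\ell)}(x)\ge1/5$. Take the first such input. This choice does not involve $w$ either.

Condition on everything except $w$. Modulo 2, the first output at $x$ equals $w\,h_j^{(\ell)}(x)$, plus a constant, plus a rounding error $O(1/d)$. The first term is Gaussian with standard deviation $\Omega(d^{-1/2})$, so its density modulo 2 is $O(\sqrt d)$. The output is therefore within $1/d$ of the value predicted by $\hat f$ with probability $O(d^{-1/2})$. □

### A.6 Proofs of Theorems 5 and 6

*Proof of Theorem 5.* Given $a_i(x)$, the vector $a_{i+1}(x)$ is within $O(\beta)$ of the vector that a ReLU layer would produce. Lemma 4 holds for the latter vector, with the same proof.

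Let $X'=\{x:s_1(x)\ge1/\ell\}$. While $s_i\ge1/(2\ell)$, the additional relative error is $O(\beta\ell)=O(\ell^{-6})$, so (5) still holds. By (2) and monotonicity, it gives
$$s_{i+1}^2\ge(1-O(\ell^{-3}))\min\{s_i^2,\ell^{-2}\}.$$
Hence inputs in $X'$ keep $s_i\ge1/(2\ell)$ for all $i\le\ell$. The proofs of Theorems 1–3 and Lemma 6 use the earlier layers only through (5) and, in Part 3 of Theorem 1, the bound $r_i\le\sqrt2$.

That bound now holds up to $O(\ell^{-3/2})$, by (5) and the nonnegativity of $\tilde a$ and $\tilde a'$. If $r_i>\sqrt2$, the correlation of $z$ and $z'$ is $O(\ell^{-3/2})$ in absolute value. By the Hermite expansion, $r_+^2$ is then within $O(\ell^{-3/2})$ of its value at $r=\sqrt2$. That value is at least 1, because $\sigma(z)$ vanishes with probability $1/2$. So the induction in Part 3 still goes through.

Thus those results hold on $X'$, with $x_0\in X'$. This set contains the queries of Theorem 3.

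For $x\notin X'$, we have $s_{i+1}\le(1+O(\ell^{-3}))s_i+O(\beta)$, and so $s_\ell\le2/\ell$. A given neuron wraps on such an input with probability at most $2e^{-\ell^2/32}=o(e^{-\Lambda})$. A union bound shows that these inputs do not affect Theorem 2. Corollary 1 follows as before. □

*Proof of Theorem 6.* Multiply the first block of $a_i$ by $\sqrt\gamma$, so that $s_i\le2$. Lemmas 4, 5(a) and 7, and equations (5) and (6), hold with the kernel multiplied by $\gamma$ and with $\gamma F$ in place of $F$. Their proofs do not use (A3).

If $\gamma<1$, equation (5) gives $s_\ell^2=O(\gamma^\ell+\beta^2)=o(1/(d_0\ln M))$ for every input. A given neuron wraps on a given input with probability at most $2e^{-1/(8s_\ell^2)}$. A union bound over the $dM^{d_0}$ pairs proves the first claim.

Let $\gamma>1$. By (2), some constant $0<q_0\le1/2$ satisfies $\gamma F(q_0)>q_0$. By (5), inputs in $[1/2,1)^{d_0}$ keep $s_i^2\ge q_0$.

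Use the notation of Lemma 3, with $s=s'\ge\sqrt{q_0}$ and $r\le1$. The event $|m-1|<|v|\le1/4$ has probability at least $cr$, and on it $|\sigma(z)-\sigma(z')|\ge1/2$. Thus $r_+\ge c\sqrt r$. By Lemma 3(b) and (6), a sufficiently small constant lower bound on the chord is preserved from layer to layer.

Fix $K$. If $C_\gamma$ is large enough, Lemma 7 with $R=1/40$ gives at least $d^K$ inputs. Their vectors $a_\ell$ are separated by a constant that does not depend on $K$. By comparison, a neuron's expected maximum over $d^K$ of these inputs is at least $c\sqrt{K\ln d}$. All variances are at most 4. For a large constant $K$, concentration shows that the maximum exceeds 2 except with probability $o(1/d)$. A union bound over the neurons proves the second claim. □
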